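\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On the Gumbel Limit of Projected Sample Covariances:\\ A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Steland (2023) stated a Gumbel limit for the largest standardized deviation among $m$ bilinear forms of the sample covariance matrix of a high-dimensional linear process. The statement is false as printed. Its proof needs two properties that its hypotheses do not supply: decay of the correlations, and control of small variances. Counterexamples show that neither can be dropped. With both made explicit, the one-sided and two-sided limits are proved under the original $4+\delta$ moments and for polynomially growing $m$, with an explicit exponent. The proof is self-contained. It replaces strong approximation theory by one orthogonality inequality and Taylor's formula.
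\end{abstract}

\section{Introduction}

Monitoring a data stream often comes down to asking whether its covariance structure still agrees with a reference model. Two settings illustrate this.

{\em Quality control:} Sensor readings or images are reduced to linear features, and a fault may change the variances of just a few of them.

{\em Finance:} Portfolio returns are linear in the asset returns, so that their risks and covariances are bilinear forms of one large covariance matrix.

In both settings it is natural to look at the largest of many standardized deviations. For the sample autocovariances of a single series, Wu \cite{Wu} conjectured a Gumbel limit. Jirak \cite{Jirak} proved it for linear processes and at most logarithmically many lags, and Xiao and Wu \cite{XW} for nonlinear processes and polynomially many lags. Steland \cite[Theorem~1]{St} stated the analogous result for $m$ bilinear forms of the sample covariance matrix of a vector linear process, provided that $m\sqrt{2\log m}=o(n^\lambda)$ for some unspecified $0<\lambda<1/6$.

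That theorem is the subject of this note. It cannot be proved as printed, because it fails for the sensor model given in \cite{St} as an application. We therefore state the two missing assumptions and prove the full conclusion under them. The conditions (W1) and (W2) which \cite{St} places on the weights turn out to be unnecessary.

The main work in such a theorem is the passage to Gaussian variables. In \cite{St} this step is taken from the strong approximations of \cite{SvS,BS,MS}, and the Gaussian limit from Deo \cite{Deo72,Deo73}. The coupling of \cite{MS}, which is explicit in the dimension, rests in turn on the Wasserstein central limit theorem of \cite{EMZ} and on a Rosenthal inequality for dependent vectors. One could instead use Gaussian approximations for maxima. But \cite[Theorem~3.2]{ZW} would here require eight moments of the innovations, and the recent optimal bounds of Jirak, Peer and Wu \cite{JPW} require moments of growing order. These results give rates and allow a larger $m$, at the cost of much longer proofs.

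We use none of them. The statistic, a vector having exactly the limiting covariance, and a sum of independent blocks can all be obtained by summing one orthogonal array over slightly different index sets. Their distances are then bounded by counting indices. No lag truncation, gaps between blocks, Rosenthal inequality or anti-concentration bound is needed.

The individual devices are known. The re-indexing is the martingale approximation for linear processes, see Phillips and Solo \cite{PS}. Consecutive blocks are decoupled in \cite{MS}. A count over shifted intervals, and the transfer of an $L_2$ bound to Gaussian vectors through the joint covariance matrix, appear in \cite[Section~2]{JPW}. The replacement argument is Lindeberg's \cite{Li}, and smooth test functions are applied to maxima in \cite{Ch,CCK}. The Gaussian step is Berman's \cite{Be}. What this note contributes is the corrected statement, the counterexamples and the short route through these devices.

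Section~\ref{Sec:Method} describes the model and the assumptions, and Section~\ref{Sec:Asymptotics} states the limit theorem. Applications and counterexamples follow in Section~\ref{Sec:Applications}, and the proofs are in Section~\ref{Sec:Proofs}.

\section{Maximal Standardized Deviations of Projections}
\label{Sec:Method}

Let $\epsilon_t$, $t\in\Z$, be i.i.d.\ and centered, and let $\vecY_t$ have the coordinates
\[
Y_t^{(\nu)}=\sum_{p=0}^\infty c_p^{(\nu)}{}'\epsilon_{t-p},\qquad 1\le\nu\le d .
\]
The model displayed in \cite{St} has scalar innovations, and in that case we allow $d=\infty$. We also allow $\epsilon_t$ and $c_p^{(\nu)}$ to be vectors, since the proof is the same. Write $\|\cdot\|_s$ for the $L_s$ norm. As in \cite{St}, the coefficients and the weighting vectors $\vecv_j=(v_\nu^{(j)})_\nu$ and $\vecw_j=(w_\nu^{(j)})_\nu$ are required to satisfy
\begin{equation}
\label{Basic}
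\sup_\nu\|c_p^{(\nu)}{}'\epsilon_0\|_{4+\delta}\le C\rho^p,\qquad
\|\vecv_j\|_{\ell_1}\le C,\qquad \|\vecw_j\|_{\ell_1}\le C
\end{equation}
for some $0<\rho<1$ and $\delta>0$. Decreasing $\delta$ if necessary, we take $\delta\le2$ and put $r=2+\delta/2\in(2,3]$. The dimension, the model and the weights may depend on $n$, but the constants may not. The value of $C$ may change from line to line.

With $\wh\bfSigma_n=n^{-1}\sum_{t=1}^n\vecY_t\vecY_t'$ and $\bfSigma_n=E\wh\bfSigma_n$, the deviations are
\[
\calD_{nj}=\sqrt n\,\vecv_j'(\wh\bfSigma_n-\bfSigma_n)\vecw_j
=\frac1{\sqrt n}\sum_{t=1}^n(X_{tj}-EX_{tj}),\qquad
X_{tj}=(\vecv_j'\vecY_t)(\vecw_j'\vecY_t).
\]
Their asymptotic covariances are
\begin{equation}
\label{Beta}
\beta_{ik}=\sum_{t\in\Z}\Cov(X_{0i},X_{tk}).
\end{equation}
This series converges absolutely, see Section~\ref{Sec:Proofs}. Assuming $\beta_{jj}>0$, put
\[
\calD_{nj}^*=\calD_{nj}/\beta_{jj}^{1/2},\qquad R_{ik}=\beta_{ik}/(\beta_{ii}\beta_{kk})^{1/2}.
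\]
Let $\calD_n^*=(\calD_{nj}^*)_{j\le m}$, and let $G$ be a centered Gaussian vector with covariance matrix $R=(R_{ik})_{i,k\le m}$.

In \cite{St} the sums $\sum_\nu|v_\nu^{(j)}c_p^{(\nu)}|$ and $\sum_\nu|w_\nu^{(j)}c_p^{(\nu)}|$, $p,j\ge1$, are assumed to be $O(\rho^{pj})$, which is (W1), or $O(\rho^{p+j})$, which is (W2). The first condition implies the second. Geometric decay of the covariances $\beta_{ik}$ is derived from them and is then used as geometric decay of the correlations $R_{ik}$. This step is invalid. Indeed, any weights obeying (\ref{Basic}) satisfy (W2) once $\vecv_j$ and $\vecw_j$ are multiplied by $\rho^j$, and this changes neither $\calD_n^*$ nor $R$. Decay of the correlations has to be assumed, and Berman's logarithmic rate is enough.

\medskip
\textbf{Assumption (B):} There is a fixed sequence $\tau_h\in[0,1)$, $h\ge1$, with $\tau_h\log h\to0$, such that $|R_{ik}|\le\tau_{|i-k|}$ for $i\ne k$.
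\medskip

The second gap is that the approximation error in \cite{St} is divided by $\beta_{jj}^{1/2}$, which may be arbitrarily small. To measure the effect, let $f_{jp}=\sum_\nu v_\nu^{(j)}c_p^{(\nu)}$ and $g_{jq}=\sum_\nu w_\nu^{(j)}c_q^{(\nu)}$ be the coefficients of the projected series, and put
\[
\omega_j^{pq}=\frac{\|f_{jp}'\epsilon_0\|_{4+\delta}\,\|g_{jq}'\epsilon_0\|_{4+\delta}}{\beta_{jj}^{1/2}},\qquad
L_m=\sum_{j=1}^m\sum_{p,q\ge0}(1+p+q)^{1/2}\,\omega_j^{pq}.
\]

\textbf{Assumption (N):} $L_m=O(m^\kappa)$ for some $\kappa\ge1$.
\medskip

By (\ref{Basic}), $L_m\le C\sum_{j\le m}\beta_{jj}^{-1/2}$. So (N) holds with $\kappa=1$ if the variances are bounded away from zero. Since $L_m$ does not change when the weights are rescaled, (N) is also compatible with the decaying variances that (W2) enforces.

The following lemma takes the place of the strong approximation. It needs neither (B) nor (N).

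\begin{lemma}
\label{LemmaSmooth}
Assume (\ref{Basic}). Let $F\in C^3(\R^m)$ have all partial derivatives of order $k$ bounded in absolute value by $A^k$, for $k=1,2,3$. Then for every integer $1\le\ell\le n$,
\[
|EF(\calD_n^*)-EF(G)|\le C\bigl\{AL_m\,\ell^{-1/2}+(AL_m)^r\,\ell^{r-1}n^{1-r/2}\bigr\},
\]
with an absolute constant $C$.
\end{lemma}

\section{Gumbel Asymptotics}
\label{Sec:Asymptotics}

Let $\Lambda(z)=\exp(-e^{-z})$, $a_m=(2\log m)^{-1/2}$ and
\[
b_m=\frac1{a_m}-\frac{a_m}2(\log\log m+\log\pi),\qquad
c_m=\frac1{a_m}-\frac{a_m}2(\log\log m+\log4\pi).
\]
These are the classical constants for normal maxima. The formulas in \cite{St} contain misprints: $\exp(e^{-z})$ for $\Lambda(z)$, the terms $4\pi-4$ and $4\pi$ for $\log\pi$ and $\log4\pi$, and $a_m$ for $1/a_m$ at the start of $c_m$.

The Gaussian case is known, see \cite{Be,Deo72,Deo73,LLR}. We include its short proof so that the argument is complete.

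\begin{lemma}
\label{LemmaGauss}
Under (B), both $a_m^{-1}(\max_{j\le m}|G_j|-b_m)$ and $a_m^{-1}(\max_{j\le m}G_j-c_m)$ converge in distribution to $\Lambda$ as $m\to\infty$.
\end{lemma}

\begin{theorem}
\label{Main}
Assume (\ref{Basic}) and (B), and let $m=m_n\to\infty$ with
\begin{equation}
\label{Growth}
L_m\sqrt{2\log m}=o(n^{\lambda_0}),\qquad \lambda_0=\frac{r-2}{6r-4}=\frac{\delta}{16+6\delta}.
\end{equation}
Then for all $z\in\R$, as $n\to\infty$,
\begin{align}
P\Bigl(a_m^{-1}\bigl(\max_{1\le j\le m}|\calD_{nj}|/\beta_{jj}^{1/2}-b_m\bigr)\le z\Bigr)&\to\Lambda(z),\label{Two}\\
P\Bigl(a_m^{-1}\bigl(\max_{1\le j\le m}\calD_{nj}/\beta_{jj}^{1/2}-c_m\bigr)\le z\Bigr)&\to\Lambda(z).\label{One}
\end{align}
In particular, under (N) both limits hold whenever $m\to\infty$ and
\begin{equation}
\label{Poly}
m\sqrt{2\log m}=o(n^\lambda),
\end{equation}
where $\lambda=\lambda_0/\kappa\in(0,1/6)$.
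\end{theorem}

We have not tried to optimize the range of $m$. Still, $\lambda_0$ equals the exponent in the coupling of \cite[Theorem~3.1]{MS} for summands with $r$ moments.

\begin{remark}
\label{Iff}
Under (\ref{Basic}) and (\ref{Growth}) alone, the proof shows that each of (\ref{Two}) and (\ref{One}) holds if and only if it holds with $G$ in place of $\calD_n^*$. So (B) can be replaced by any condition that gives the Gaussian limit.
\end{remark}

\begin{remark}
The limits are unaffected if $\calD_n^*$ is changed by a vector of expected $\ell_1$ norm $o(a_m)$. This covers centering at the sample mean, which costs at most $L_m/\sqrt n$. It also applies if the statistic uses other deterministic $\ell_1$-bounded weights $\wt\vecv_j,\wt\vecw_j$, such as the first $d_n$ entries of infinite weight sequences, while $\beta_{jj}$ is kept. By bilinearity and (\ref{Count}) below, the cost is then at most $C\sum_{j\le m}\beta_{jj}^{-1/2}(\|\wt\vecv_j-\vecv_j\|_{\ell_1}+\|\wt\vecw_j-\vecw_j\|_{\ell_1})$.
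\end{remark}

By (\ref{Two}), the intervals
\[
\vecv_j'\wh\bfSigma_n\vecw_j\pm\bigl(b_m+a_m\Lambda^{-1}(1-\alpha)\bigr)\sqrt{\beta_{jj}/n},\qquad 1\le j\le m,
\]
cover the values $\vecv_j'\bfSigma_n\vecw_j$ simultaneously with probability tending to $1-\alpha$.

\section{Applications and Counterexamples}
\label{Sec:Applications}

In this section all innovations are standard normal.

\subsection{Sensor Arrays}

Let $Y_t^{(\nu)}=2^{-\nu}\epsilon_{t-1}$ and $\vecv_j=\vecw_j=\vece_j$, the $j$th unit vector. This is an instance of the damped signal model of \cite[Section~4.4]{St}. It satisfies (\ref{Basic}), (W1) and (W2) with $\rho=1/2$, and (N) with $\kappa=1$. The covariances $\beta_{ik}=2\cdot4^{-i-k}$ decay geometrically. However,
\[
\calD_{nj}^*=\frac1{\sqrt{2n}}\sum_{t=1}^n(\epsilon_{t-1}^2-1)
\]
does not depend on $j$. So the probabilities in (\ref{Two}) and (\ref{One}) tend to $1$ for every $z$ and every sequence $m\to\infty$. This disproves \cite[Theorem~1]{St}, even with the misprints corrected, and shows that (B) cannot be dropped.

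Now give each sensor its own noise: $Y_t^{(\nu)}=2^{-\nu}\epsilon_{t-1}^{(0)}+\epsilon_t^{(\nu)}$ for $\nu\le d=m$, where $\epsilon_t$ has independent components. The $\vecY_t$ are i.i.d.\ Gaussian, so $\beta_{ik}=2\bfSigma_{n,ik}^2$. Hence $\beta_{jj}\ge2$ and $|R_{ik}|\le4^{-i-k}$ for $i\ne k$, and Theorem~\ref{Main} applies with $\kappa=1$.

\subsection{Series Driven by a Single Noise}

For scalar innovations the statement cannot be repaired by assuming $\inf_j\beta_{jj}>0$. Indeed, by (\ref{Basic}) and the orthogonality of the summands,
\[
E\sup_j|\calD_{nj}|\le C\sum_{p,q\ge0}\rho^{p+q}
\Bigl\|\frac1{\sqrt n}\sum_{t=1}^n\bigl(\epsilon_{t-p}\epsilon_{t-q}-E\epsilon_{t-p}\epsilon_{t-q}\bigr)\Bigr\|_2\le C .
\]
With variances bounded below, the standardized maxima are therefore bounded in probability, and (\ref{Two}) and (\ref{One}) always fail. This is why (N) is formulated in a scale-free way.

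The next family shows that the theorem has content for scalar innovations, and that (N) cannot be dropped from its last assertion. For $0<\theta_j\le1$ let
\[
Y_t^{(1)}=\epsilon_t+\epsilon_{t-1},\qquad
Y_t^{(j+1)}=4^{-j}(\epsilon_t-\epsilon_{t-1}+\theta_j\epsilon_{t-2j}),\qquad j\ge1,
\]
and let $\vecv_j=4^{-j^2}\vece_1$ and $\vecw_j=4^{-j^2}\vece_{j+1}$. The $j$th pair involves only lags $p\le2j$, so (\ref{Basic}), (W1) and (W2) hold with $\rho=1/2$. The product $X_{tj}$ is a multiple of $\epsilon_t^2-\epsilon_{t-1}^2+\theta_j(\epsilon_t+\epsilon_{t-1})\epsilon_{t-2j}$. The squares telescope, and so
\[
\calD_{nj}^*=\frac{\epsilon_n^2-\epsilon_0^2}{\theta_j\sqrt{2n}}
+\frac1{\sqrt{2n}}\sum_{t=1}^n(\epsilon_t+\epsilon_{t-1})\epsilon_{t-2j}.
\]
The second terms are orthonormal in $j$. Thus $R$ is the identity matrix and (B) holds. Moreover, $L_m\le C\sum_{j\le m}(\theta_j^{-1}+\sqrt j)$.

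If $1/\theta_j$ grows at most polynomially, then (N) holds and Theorem~\ref{Main} applies. Suppose instead that $1/\theta_j$ grows faster than every power of $j$. Given any $\lambda>0$, the choice $m=\lfloor n^{\lambda/2}\rfloor$ satisfies (\ref{Poly}), while $\theta_m\sqrt{n\log m}\to0$. Hence $|\calD_{nm}^*|/\sqrt{\log m}\to\infty$ in probability, each sign having limiting probability $1/2$. For every $z$, the probability in (\ref{Two}) tends to $0$, and that in (\ref{One}) has upper limit at most $1/2$.

\section{Proofs}
\label{Sec:Proofs}

\begin{proof}[Proof of Lemma~\ref{LemmaSmooth}]
{\em Step 1: one array and three index sets.} For $p,q\ge0$ and $t\in\Z$, let $\eta_t^{pq}\in\R^m$ be the vector whose $j$th coordinate $\eta_{tj}^{pq}$ is
\[
\beta_{jj}^{-1/2}\,(f_{jp}'\epsilon_{t+p\wedge q-p})\,(g_{jq}'\epsilon_{t+p\wedge q-q})
\]
minus its mean. Here $p\wedge q=\min(p,q)$. This vector depends only on $\epsilon_t$ and $\epsilon_{t-|p-q|}$, and it has conditional mean zero given $\epsilon_{t-1},\epsilon_{t-2},\dots$. So terms with different $t$ are orthogonal, whatever their other indices. By the Cauchy--Schwarz inequality, $\|\eta_{tj}^{pq}\|_r\le2\omega_j^{pq}$.

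For a family $I=(I_{pq})$ of sets of at most $n$ integers, put
\[
S(I)=\frac1{\sqrt n}\sum_{p,q\ge0}\ \sum_{t\in I_{pq}}\eta_t^{pq}.
\]
The series converges absolutely in $L_r$. The triangle inequality in $(p,q)$ and orthogonality in $t$ give, for two such families,
\begin{equation}
\label{Count}
\|S_j(I)-S_j(\wt I)\|_2\le\frac2{\sqrt n}\sum_{p,q\ge0}\omega_j^{pq}\,|I_{pq}\,\triangle\,\wt I_{pq}|^{1/2}.
\end{equation}
Cut $\{1,\dots,n\}$ into $K=\lceil n/\ell\rceil\le2n/\ell$ consecutive blocks of length at most $\ell$, and consider three families.
\begin{itemize}
\item[(a)] $I_{pq}=\{1-p\wedge q,\dots,n-p\wedge q\}$. Multiplying out $X_{tj}$ shows that $S(I)=\calD_n^*$.

\item[(b)] $I_{pq}=\{1,\dots,n\}$. Call the sum $M$. Then
\[
\Cov(M_i,M_k)=\sum_{p,q,p',q'}E\,\eta_{0i}^{pq}\eta_{0k}^{p'q'}=R_{ik}.
\]
For the second equality, multiply out (\ref{Beta}) and note that for given $p,q,p',q'$ only $t=p'\wedge q'-p\wedge q$ contributes. Without the normalization, the same computation shows that (\ref{Beta}) converges absolutely.

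\item[(c)] $I_{pq}$ consists of those $t\in\{1,\dots,n\}$ for which $t-|p-q|$ lies in the same block as $t$. Call the sum $Z$. Sorting by the block containing $t$ gives $Z=Z^{(1)}+\dots+Z^{(K)}$. The vectors $Z^{(s)}$ are centered and independent, since each uses only the innovations of its own block.
\end{itemize}
The sets in (a) and (b) differ in at most $2(p\wedge q)$ points, and those in (b) and (c) in at most $K|p-q|$ points. These two numbers add up to at most $K(p+q)$. By (\ref{Count}),
\begin{equation}
\label{Close}
\sum_{j\le m}\|\calD_{nj}^*-Z_j\|_2\le\frac{3L_m}{\sqrt\ell},\qquad
\sum_{j\le m}\|M_j-Z_j\|_2\le\frac{3L_m}{\sqrt\ell}.
\end{equation}
The triangle inequality alone gives
\begin{equation}
\label{Moment}
\sum_{j\le m}\|Z_j^{(s)}\|_r\le\frac{2\ell L_m}{\sqrt n},\qquad 1\le s\le K.
\end{equation}

{\em Step 2: Gaussian replacement.} Let $(G,W^{(1)},\dots,W^{(K)})$ be centered Gaussian and independent of the data, with the same joint covariance matrix as $(M,Z^{(1)},\dots,Z^{(K)})$. Put $W=\sum_sW^{(s)}$. Then $G$ has covariance $R$, the $W^{(s)}$ are independent, and $\|G_j-W_j\|_2=\|M_j-Z_j\|_2$. Since $|F(x)-F(y)|\le A\|x-y\|_{\ell_1}$, (\ref{Close}) yields
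\[
|EF(\calD_n^*)-EF(Z)|+|EF(W)-EF(G)|\le6AL_m\ell^{-1/2}.
\]

It remains to compare $Z$ with $W$. The value $F(x+y)$ differs from its second order Taylor polynomial at $x$ by at most
\[
\min\bigl\{(A\|y\|_{\ell_1})^2,(A\|y\|_{\ell_1})^3\bigr\}\le(A\|y\|_{\ell_1})^r .
\]
Replace $Z^{(s)}$ by $W^{(s)}$ for $s=1,\dots,K$ in turn, expanding each time at the sum $x$ of the other $K-1$ terms. The vectors $Z^{(s)}$ and $W^{(s)}$ are independent of $x$ and have the same first two moments, so the expected Taylor polynomials cancel. By normality, $\|W_j^{(s)}\|_r\le2\|W_j^{(s)}\|_2\le2\|Z_j^{(s)}\|_r$. Hence (\ref{Moment}) and Minkowski's inequality bound both remainders, and
\[
|EF(Z)-EF(W)|\le CK\Bigl(\frac{A\ell L_m}{\sqrt n}\Bigr)^r\le C(AL_m)^r\ell^{r-1}n^{1-r/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemmaGauss}]
Fix $z$. In the two-sided case let $u=b_m+a_mz$ and $J=[-u,u]$. In the one-sided case let $u=c_m+a_mz$ and $J=(-\infty,u]$. Then
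\[
u^2=2\log m-\log\log m-\log\pi+2z+o(1),
\]
with $4\pi$ in place of $\pi$ in the one-sided case. For a standard normal $\xi$, the relation $P(\xi>u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ gives $mP(\xi\notin J)\to e^{-z}$. So $P(\xi\in J)^m\to\Lambda(z)$, and it suffices to show that $\Delta=|P(G\in J^m)-P(\xi\in J)^m|\to0$.

For $0\le\theta<1$ let $\varphi_\theta$ be the centered normal density with covariance matrix $\theta R+(1-\theta)\mathrm{Id}$. Differentiating its Fourier transform gives Plackett's identity \cite{Pl},
\[
\partial_\theta\varphi_\theta=\sum_{i<k}R_{ik}\,\partial_i\partial_k\varphi_\theta .
\]
In $\int_{J^m}\partial_i\partial_k\varphi_\theta$, integrate first over $x_i$ and $x_k$. This leaves at most four boundary terms, each bounded by the bivariate marginal density at one of the points $(\pm u,\pm u)$. As $\tau=\sup_h\tau_h<1$, that density is at most $C\exp(-u^2/(1+\tau_{k-i}))$ there. Now integrate over $\theta$. The endpoint $\theta=1$ is reached by weak convergence, because $G$ lies on the boundary of $J^m$ with probability zero. Using $e^{-u^2}\le Cm^{-2}\log m$, we obtain
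\[
\Delta\le Cm\sum_{h=1}^m\tau_h\,e^{-u^2/(1+\tau_h)}
\le C\sum_{h=1}^m(\tau_h\log m)\,m^{-(1-\tau_h)/(1+\tau_h)} .
\]
Fix $0<\gamma<(1-\tau)/(1+\tau)$. The terms with $h\le m^\gamma$ add up to $o(1)$. For the others, $\zeta_m=\sup_{h>m^\gamma}\tau_h\log m\to0$ by (B). Each of them is at most $\zeta_m m^{-1+2\tau_h}\le\zeta_me^{2\zeta_m}/m$, so they also add up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Fix $z<z'$ and a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,z]$ and $0$ on $[z',\infty)$. Put
\[
F(x)=\prod_{j=1}^m\psi\Bigl(\frac{|x_j|-b_m}{a_m}\Bigr).
\]
For large $m$ each factor is constant near $x_j=0$, so $F$ is smooth. Lemma~\ref{LemmaSmooth} applies with $A=C_\psi/a_m$, where $C_\psi$ depends only on $\psi$, and (\ref{Growth}) says that $AL_m=o(n^{\lambda_0})$. Take $\ell=\lceil n^{2\lambda_0}\rceil$. Since $r\lambda_0+2(r-1)\lambda_0=r/2-1$, both error terms tend to zero. Thus $EF(\calD_n^*)-EF(G)\to0$.

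Let $H_n(z)$ be the probability in (\ref{Two}), and $H_n^G(z)$ the same probability for $G$. The function $F$ lies between the indicators of the events at levels $z$ and $z'$, so
\[
H_n(z)\le H_n^G(z')+o(1),\qquad H_n^G(z)\le H_n(z')+o(1).
\]
As $z<z'$ are arbitrary and $\Lambda$ is continuous, $H_n\to\Lambda$ pointwise if and only if $H_n^G\to\Lambda$ pointwise. This is the claim of Remark~\ref{Iff}, and Lemma~\ref{LemmaGauss} now gives (\ref{Two}). For (\ref{One}), replace $|x_j|-b_m$ by $x_j-c_m$.

Finally, (N) and (\ref{Poly}) imply $L_m\sqrt{2\log m}\le C(m\sqrt{2\log m})^\kappa=o(n^{\lambda_0})$, which is (\ref{Growth}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} S.~M. Berman. Limit theorems for the maximum term in stationary sequences. {\em Ann. Math. Statist.} 35 (1964), 502--516.

\bibitem{BS} M. Bours and A. Steland. Large-sample approximations and change testing for high-dimensional covariance matrices of multivariate linear time series and factor models. {\em Scand. J. Statist.} 48 (2021). doi:10.1111/sjos.12508.

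\bibitem{Ch} S. Chatterjee. A simple invariance theorem. Preprint, 2005.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Statist.} 41 (2013), 2786--2819.

\bibitem{Deo72} C.~M. Deo. Some limit theorems for maxima of absolute values of Gaussian sequences. {\em Sankhy\=a Ser. A} 34 (1972).

\bibitem{Deo73} C.~M. Deo. Some limit theorems for maxima of nonstationary Gaussian processes. {\em Ann. Statist.} 1 (1973), 981--984.

\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. {\em Ann. Probab.} 48 (2020), 2494--2524.

\bibitem{Jirak} M. Jirak. On the maximum of covariance estimators. {\em J. Multivariate Anal.} 102 (2011), 1032--1046.

\bibitem{JPW} M. Jirak, D. Peer and W.~B. Wu. Gaussian approximation for maxima under physical dependence. arXiv:2612.26982, 2026.

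\bibitem{LLR} M.~R. Leadbetter, G. Lindgren and H. Rootz\'en. {\em Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{Li} J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\em Math. Z.} 15 (1922), 211--225.

\bibitem{MS} F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. arXiv:2203.03237, 2022.

\bibitem{PS} P.~C.~B. Phillips and V. Solo. Asymptotics for linear processes. {\em Ann. Statist.} 20 (1992), 971--1001.

\bibitem{Pl} R.~L. Plackett. A reduction formula for normal multivariate integrals. {\em Biometrika} 41 (1954), 351--360.

\bibitem{St} A. Steland. On extreme value asymptotics of projected sample covariances in high dimensions with applications in finance and convolutional networks. arXiv:2310.08150, 2023.

\bibitem{SvS} A. Steland and R. von Sachs. Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage. arXiv:1711.01835, 2017.

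\bibitem{Wu} W.~B. Wu. An asymptotic theory for sample covariances of Bernoulli shifts. {\em Stochastic Process. Appl.} 119 (2009), 453--467.

\bibitem{XW} H. Xiao and W.~B. Wu. Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423, 2011.

\bibitem{ZW} D. Zhang and W.~B. Wu. Gaussian approximation for high dimensional time series. arXiv:1508.07036, 2015.

\end{thebibliography}

\end{document}
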